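# Quadratic Growth and Euler Error Estimates for a Class of Heterogeneous Control Systems with Prevalent Hölder Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper deals with optimal control of differential equations indexed by a trait $p\in[0,1]^d$ and coupled by integrals of the states. The dynamics are smooth and affine in the control. The costs are smooth and strongly convex in the control, which is restricted to a convex compact set. No convexity in the states is assumed. Let $0<\alpha<d$. We prove that for almost every pair, in the sense of prevalence, of an initial state in $C^\alpha$ and a linear price of the aggregated state in $C^1$, the problem has a unique solution. Moreover, the cost grows quadratically around it in a norm of $L^1$ type in the trait. For these data the global solutions of the Euler discretization converge with error $O(h+\tau^{\min\{\alpha,1\}})$, where $h$ and $\tau$ are the steps in time and in the trait. Nothing is assumed about the optimal control, which may be discontinuous.

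**Keywords:** optimal control, heterogeneous systems, quadratic growth, prevalence, error estimates

## 1 Introduction

Heterogeneous control systems [18] describe populations whose members differ by a trait and interact through aggregated quantities. We consider systems of the form

$$\dot x(t,p)=f(t,p,x(t,p),y(t,p),u(t,p)),\qquad x(0,p)=x_0(p),\tag{1}$$

$$y(t,p)=\int_P g(t,p,q,x(t,q))\,dq.\tag{2}$$

Here $P=[0,1]^d$, $(t,p)\in D:=[0,T]\times P$, $x\in\mathbf R^n$ and $y\in\mathbf R^m$. The problem is to minimize

$$J(u)=\int_P l(p,x(T,p))\,dp+\int_D\big[L(t,p,x,y,u)+\lambda(t,p)\,y(t,p)\big]\,dp\,dt\tag{3}$$

over the measurable controls satisfying

$$u(t,p)\in U\subset\mathbf R^r.\tag{4}$$

The row vector $\lambda$ is a price of the aggregated state. It is written separately from $L$ because it will be varied, together with $x_0$.

For $d=1$, Veliov [19] proved a first order error estimate for the Euler scheme, assuming metric regularity of the optimality system in $L^\infty$. He observed that convergence in this sense essentially forces the optimal control to be Lipschitz continuous, whereas in applications all optimal controls may be discontinuous. He also left open whether regular solutions exist. Error analyses for ordinary control problems likewise start from a hypothesis on the unknown solution, such as coercivity [8] or strong subregularity [13, 15]. The example in Section 2 shows that some restriction is necessary: for smooth data with a unique solution, the scheme can converge arbitrarily slowly.

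The aim of this paper is to show that the data for which a hypothesis is needed are negligible. We assume that $f,g,l,L$ are smooth, $f$ and $g$ grow at most linearly, $f$ is affine in $u$, $L$ is strongly convex in $u$, and $U$ is convex and compact. For every $0<\alpha<d$ and almost every $(x_0,\lambda)\in C^\alpha(P)\times C^1(D)$ we prove the following.

- An optimal control $u^*$ exists, and $J(u)-J(u^*)\ge\gamma\big(\int_P\|u(\cdot,p)-u^*(\cdot,p)\|_{L^2}\,dp\big)^2$ for some $\gamma>0$ and all admissible $u$ (Theorem 1).
- The global solutions of the discretized problem converge to $u^*$ in the same norm, with error $O(h+\tau^{\min\{\alpha,1\}})$ (Theorem 2).

Thus for a scalar trait every Hölder exponent below one is covered, and for $d\ge2$ we obtain first order convergence. The dimension $n$ is arbitrary. The initial states may therefore lie on a curve in $\mathbf R^n$ and need not have a density.

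The closest earlier results concern mean field problems. Bressan and Nguyen [2] show that in a Baire generic deterministic mean field game almost every player has a unique best reply. This gives non-randomized equilibria, but no growth or error estimate. For nonconvex mean field control with nondegenerate diffusion, stability holds on an open dense set of initial conditions [4], where sharp convergence rates are known [5]. Rates valid for all initial conditions concern the optimal values (see [14]). We know of no generic growth or error estimate for the controls in a deterministic coupled problem such as (1)–(4).

Several ingredients of the proof are known. Decomposition into individual problems by prices goes back to Aumann and Perles [1]. We use semiconcavity of value functions [3] and the generic effect of linear perturbations [9, 16]. That averaging along an irregular curve has a smoothing effect is the principle behind occupation densities [11] and regularization by noise [6]. It is formulated in terms of prevalence in [10].

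The difficulty here is that the function to be averaged depends on the curve, through the optimal solution. Because of the control constraints, it ranges over a large infinite-dimensional set. We reveal a random perturbation of $x_0$ one scale at a time. Growth at one scale confines the possible optimal solutions to a small set, and a law of large numbers on this set gives growth at the next scale.

Section 2 presents the example, and Section 3 contains the assumptions and auxiliary results. Quadratic growth is proved in Section 4 and the error estimate in Section 5. The scope of the results is discussed in Section 6.

## 2 An example with thresholds

Let $d=n=r=1$, $T=1$, $U=[-1,1]$ and

$$f=u+1-2t,\qquad g=0,\qquad L=u^2/2,\qquad l=-x^2.$$

Let $x_0$ be continuous, with $|x_0|<1/4$. By Jensen's inequality each individual should use a constant control $v$. The cost $v^2/2-(x_0(p)+v)^2$ is concave in $v$, so $u^*(t,p)=\operatorname{sign}x_0(p)$. The opposite sign costs an additional $4|x_0(p)|$.

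On the open set of initial states that change sign, every optimal control is therefore discontinuous, and quadratic growth in $L^2(D)$ fails. Moreover, *every* control $u(t,p)=v(p)\in\{-1,1\}$ satisfies the Pontryagin conditions, with a switching function bounded away from zero. The optimality system is strongly metrically regular in $L^\infty$ at each of these controls, so this property does not distinguish $u^*$.

The Euler scheme gives the discrete solution $\operatorname{sign}(x_0(p_i)+h)$. If $x_0$ is strictly increasing and $\tau\to0$, the $L^1$ error tends to $2\operatorname{meas}\{-h<x_0<0\}$. For $x_0=(p-1/2)^3$ this is of order $h^{1/3}$. For $C^\infty$ functions that are flat at their zero, it can tend to zero arbitrarily slowly.

## 3 Preliminary material

**Standing assumptions.** The set $U$ is nonempty, convex and compact. The functions $f,g,l,L$ are of class $C^\infty$. The function $f$ is affine in $u$, and $L_{uu}$ is positive definite for $u\in U$. For $(t,p)\in D$, $q\in P$ and $u\in U$, the sum $|f|+|g|$ is bounded by a constant times $1+|x|+|y|$.

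Let $\|\cdot\|_2$ be the norm of $L^2(0,T)$. Let $\mathcal V$ be the set of $U$-valued functions in this space, and $\mathcal U$ the set of measurable maps $P\to\mathcal V$. We put

$$\|u\|=\int_P\|u(\cdot,p)\|_2\,dp,\qquad \|y\|_*=\sup_{p\in P}\|y(\cdot,p)\|_2.$$

**Definition 1** The pair $(x_0,\lambda)$ is *well posed* if there are $u^*\in\mathcal U$ and $\gamma>0$ such that

$$J(u)-J(u^*)\ge\gamma\|u-u^*\|^2\quad\text{for all }u\in\mathcal U.\tag{5}$$

Below, $(x_0,\lambda)$ varies in a bounded subset of $C(P)\times C^1(D)$. Unless stated otherwise, the constants $C$ depend only on this set, on $f,g,l,L,U,T$, and on fixed exponents. Differences of corresponding quantities are denoted by $\Delta$, and the Laplacian by $\operatorname{Lap}$.

### 3.1 The extended problem

Problem (1)–(4) need not have a solution, because it may be optimal to split individuals of the same trait. We therefore introduce $\Omega=P\times[0,1]$, with points $\omega=(p,s)$, and the set $\mathcal U^e\supset\mathcal U$ of measurable maps $\Omega\to\mathcal V$. The *extended problem* is (1)–(4) with $x$ and $u$ depending on $(t,\omega)$ and with integration over $\Omega$. The data and $y$ do not depend on $s$. The norm $\|\cdot\|$ is extended in the same way.

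The adjoint system (cf. [18]) is

$$-\dot\xi=\xi f_x+L_x+G_x[\eta](t,p,x),\qquad \xi(T,\omega)=l_x(p,x(T,\omega)),\tag{6}$$

$$\eta(t,p)=\lambda(t,p)+\int_0^1(\xi f_y+L_y)(t,p,s)\,ds,\tag{7}$$

where $G[\eta](t,p,x)=\int_P\eta(t,q)g(t,q,p,x)\,dq$. The derivative of $J$ is represented by $\xi f_u+L_u$. We call $\theta=(y,\eta)$ the *environment* generated by $u$. By the Gronwall inequality, $x,y,\xi,\eta$ are bounded and $x,y,\xi$ are Lipschitz in $t$, uniformly in $u$. The same bounds hold for each derivative of $y$ with respect to $p$.

**Lemma 1** *(i) Let $u,u'\in\mathcal U^e$ be applied with initial states $x_0,x_0'$ and the same $\lambda$. Put $R=\|u-u'\|+\|x_0-x_0'\|_\infty$. Then, for each multi-index $j$,*

$$\int_\Omega\max_t|\Delta x|\,d\omega+\int_P\|\Delta\eta(\cdot,p)\|_2\,dp\le CR,\qquad \sup_p\|\partial_p^j\Delta y(\cdot,p)\|_{H^1}\le C_jR.$$

*(ii) If $J_1,J_2$ correspond to two pairs of data, then*

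$$|(J_1-J_2)(u)-(J_1-J_2)(u')|\le C(\|\Delta x_0\|_\infty+\|\Delta\lambda\|_\infty)\|u-u'\|.$$

**Proof.** Integrate the differences of (1) over $\Omega$ and apply the Gronwall inequality. This bounds $\|\Delta y\|_\infty$ and the integrals of $\max_t|\Delta x|$ and $\|\Delta\dot x\|_2$ by $CR$. The same argument applies to (6), (7). Differentiation of (2) gives the last estimate in (i).

For a fixed control, the states and adjoints of the two problems in (ii) differ uniformly by at most $C(\|\Delta x_0\|_\infty+\|\Delta\lambda\|_\infty)$. So do the derivatives of $J_1$ and $J_2$. It remains to integrate along the segment from $u$ to $u'$. Q.E.D.

### 3.2 The individual problem

Let $\Theta$ be the convex set of pairs $\theta=(y,\eta)$ with $y$ continuous, $\eta$ measurable, and $|y|,|\dot y|,|\eta|\le C_0$. We take $C_0$ so large that $\Theta$ contains all environments. Fix a ball $\mathbf B\subset\mathbf R^n$ containing all points within distance 3 of the initial states under consideration. For $z\in\mathbf B$ and $v\in\mathcal V$ define

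$$\varphi(\theta,p,z,v)=l(p,X(T))+\int_0^T\big[L(t,p,X,y(t,p),v)+G[\eta](t,p,X)\big]dt,$$

where $\dot X=f(t,p,X,y(t,p),v)$ and $X(0)=z$.

Let $\xi$ solve (6) along $X$. The derivatives of $\varphi$ with respect to $y(\cdot,p)$, $z$ and $v$ are $\xi f_y+L_y$, $\xi(0)$ and $\xi f_u+L_u$. By the Gronwall inequality they are uniformly Lipschitz with respect to the norm of $L^2\times\mathbf R^n\times L^2$. We put

$$V(\theta,p,z)=\min_{v\in\mathcal V}\varphi(\theta,p,z,v),\qquad \operatorname{gap}(v)=\varphi(\theta,p,z,v)-V(\theta,p,z).$$

The minimum is attained, since $\mathcal V$ is weakly compact, $f$ is affine in $u$ and $L$ is convex in $u$.

By strong convexity, $\xi f+L$ has a unique minimizer $u^\circ(t,p,x,y,\xi)$ on $U$, which is Lipschitz on bounded sets. Every minimizer of $\varphi$ equals $u^\circ$ along its trajectory. It is therefore Lipschitz in $t$, with a uniform constant $C_1$.

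Let $\Lambda$ be a Lipschitz constant of $\varphi_z$ with respect to $z$. Then

$$\Psi(\theta,p,z)=\tfrac\Lambda2|z|^2-V(\theta,p,z)$$

is convex and uniformly Lipschitz in $z$. For $0<\delta\le1$ define

$$S_\delta(\theta,p,z)=\max_{|z'|\le\delta}\big[\Psi(\theta,p,z+z')+\Psi(\theta,p,z-z')-2\Psi(\theta,p,z)\big].$$

**Proposition 1** *The extended problem has a solution. Let $u^*$ solve the extended or the original problem, and let $\theta^*$ be its environment. Then $u^*(\omega)$ minimizes $\varphi(\theta^*,p,x_0(p),\cdot)$ for almost every $\omega$. For every admissible $u$,*

$$|J(u)-J(u^*)-\Gamma(u)|\le C\|y-y^*\|_*\|u-u^*\|\le C\|u-u^*\|^2,\tag{8}$$

*where $\Gamma(u)=\int_\Omega\operatorname{gap}(u(\omega))\,d\omega$ and the gap is taken at $(\theta^*,p,x_0(p))$.*

**Proof.** Equip $\mathcal V$ with its weak topology, in which it is compact and metrizable. Take a minimizing sequence $u_j$. Along a subsequence, the laws of $(p,u_j(\omega))$ converge on $P\times\mathcal V$, and $y_j$ converges uniformly to some $y$. The limit law has Lebesgue measure as its first marginal. After disintegration it is thus the law of $(p,u(p,s))$ for some $u\in\mathcal U^e$. The trajectory $X$ is continuous in $(y,p,v)$, and its cost is lower semicontinuous. Hence $y$ is the aggregated state of $u$, and $u$ is optimal.

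By (2) and Fubini's theorem, every $u$ satisfies

$$J(u)=\int_\Omega\varphi((y,\eta^*),p,x_0(p),u(\omega))\,d\omega+\int_D(\lambda-\eta^*)y.$$

Replacing $y^*$ by $y$ in $\varphi$ changes its value by

$$\int_0^T(\xi^*f_y^*+L_y^*)\Delta y\,dt+O\big(\|\Delta y\|_*(\|\Delta y\|_*+\|\Delta u(\omega)\|_2)\big).$$

By (7), the integral of the first term over $\Omega$ cancels $\int_D(\lambda-\eta^*)\Delta y$. With Lemma 1 this gives (8), with $\Gamma(u)-\Gamma(u^*)$ in place of $\Gamma(u)$.

Suppose $\Gamma(u^*)>0$. Since $\mathcal V$ is separable, some fixed $v$ improves $\varphi$ by at least $c>0$ on a set of positive measure. Using $v$ on a subset of small measure $\mu$ changes $J$ by at most $-c\mu+C\mu^2<0$. This contradiction shows that $\Gamma(u^*)=0$. Q.E.D.

The next lemma bounds the distance between nearly optimal individual controls.

**Lemma 2** *For $v,v'\in\mathcal V$ and $0<\delta\le1$,*

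$$\delta\|v-v'\|_2\le C\big(\operatorname{gap}(v)+\operatorname{gap}(v')+S_\delta(\theta,p,z)+\delta^2\big).$$

**Proof.** Let $(X,\xi)$ correspond to $v$, and let $w$ be $u^\circ$ evaluated along $(X,\xi)$. Strong convexity gives $(\xi f_u+L_u)(w-v)\le-c|w-v|^2$, with the derivatives taken at $v$. For $\mu\in[0,1]$ it follows that

$$V\le\varphi(v+\mu(w-v))\le\varphi(v)-(c\mu-C\mu^2)\|w-v\|_2^2.$$

Hence $\|w-v\|_2^2\le C\operatorname{gap}(v)$. The same holds for $v'$ and the corresponding $w'$. Moreover, $|w-w'|\le C(|\Delta X|+|\Delta\xi|)$. The Gronwall inequality, applied forward in time to both the state and the adjoint equation, gives

$$\|v-v'\|_2\le C\big(|\xi(0)-\xi'(0)|+\operatorname{gap}(v)^{1/2}+\operatorname{gap}(v')^{1/2}\big).\tag{9}$$

Next, we use $v$ at $z+z'$ and $v'$ at $z-z'$:

$$V(z+z')\le V(z)+\operatorname{gap}(v)+\xi(0)z'+\tfrac\Lambda2|z'|^2,$$

$$V(z-z')\le V(z)+\operatorname{gap}(v')-\xi'(0)z'+\tfrac\Lambda2|z'|^2.$$

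Adding these and maximizing over $|z'|\le\delta$ yields $\delta|\xi(0)-\xi'(0)|\le\operatorname{gap}(v)+\operatorname{gap}(v')+S_\delta$. Now multiply (9) by $\delta$ and use $2\delta\sqrt{\operatorname{gap}}\le\delta^2+\operatorname{gap}$. Q.E.D.

**Lemma 3** *Let $B(z,2\delta)$ be a closed ball in the interior of $\mathbf B$. In terms of the nonnegative measure $\operatorname{Lap}_z\Psi$,*

$$S_\delta(\theta,p,z)\le C\delta^{2-n}(\operatorname{Lap}_z\Psi)(B(z,2\delta)).$$

**Proof.** After mollification and subtraction of an affine function, we may assume that $\Psi$ is smooth and nonnegative, with $\Psi(z)=0$. Its mean $\bar\Psi(\mu)$ over the sphere of radius $\mu$ is convex and increasing, and $\bar\Psi(0)=0$. By the divergence theorem,

$$\bar\Psi(\mu)\le\mu\bar\Psi'(\mu)=C\mu^{2-n}(\operatorname{Lap}\Psi)(B(z,\mu)).$$

For $|z'|\le\delta$, the value $\Psi(z+z')$ is at most the mean of $\Psi$ over $B(z+z',\delta)$. This mean is at most $2^n\bar\Psi(2\delta)$. Q.E.D.

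## 4 Quadratic growth for almost all data

**Definition 2** ([12]) A Borel subset $\mathcal S$ of a Banach space is *prevalent* if there is a compactly supported random element $e$ such that $\bar e+e\in\mathcal S$ with probability one, for every $\bar e$ in the space.

Prevalent sets are dense, and countable intersections of them are prevalent. In finite dimensions they are the Borel sets of full Lebesgue measure.

**Theorem 1** *Under the standing assumptions, for every $0<\alpha<d$ the well-posed pairs $(x_0,\lambda)$ form a prevalent subset of $C^\alpha(P;\mathbf R^n)\times C^1(D;\mathbf R^m)$.*

The proof uses two orthonormal bases. In $L^2(0,T)$ we take sufficiently regular wavelets on the interval [7]. They are denoted by $\psi_{ji}$, with $O(2^j)$ functions at level $j\ge1$, and the scaling functions are included in the first level. Let $\Pi_j$ be the projection on the levels up to $j$. These wavelets are of class $C^1$, and

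$$\sum_i\big(2^j|\psi_{ji}(t)|+|\dot\psi_{ji}(t)|\big)\le C2^{3j/2},\qquad |\langle w,\psi_{ji}\rangle|\le C2^{-5j/2}\|w\|_{W^{2,\infty}},\tag{10}$$

$$\|w-\Pi_jw\|_2\le C2^{-aj}\|w\|_{H^a},\qquad a=1,2.\tag{11}$$

In $L^2(P;\mathbf R^m)$ we take the tensor Legendre polynomials $e_\nu$, $\nu\ge1$, ordered by degree. There is $b$ such that $\|e_\nu\|_{C^1}\le C\nu^b$. On bounded subsets of $C^\infty(P)$, the coefficients decay uniformly faster than any power of $\nu$.

For $I=(j,i,\nu)$ we write $y_I=\langle y,\psi_{ji}e_\nu\rangle$. Throughout this section $\kappa\in(0,1/4]$ is a fixed number, to be chosen later.

### 4.1 Perturbation of the price

Fix $\bar\lambda\in C^1(D)$. Let $\zeta_I$ be independent and uniformly distributed on $[-1,1]$, and put

$$\lambda=\bar\lambda+\sum_I\sigma_I\zeta_I\psi_{ji}(t)e_\nu(p)^\top,\qquad \sigma_I=j^{-2}2^{-3j/2}\nu^{-b-2}.\tag{12}$$

By (10), the series converges in $C^1(D)$, uniformly in $\zeta$.

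**Lemma 4** *There is a measurable function $K=K(x_0,\lambda)\ge1$ with the following properties. For each $x_0$ we have $\mathbf E K^{1/2}\le C$. If $K<\infty$, then every solution $u^*$ of the extended problem, every $u\in\mathcal U^e$ and every $j\ge1$ satisfy*

$$\|y-y^*\|_*\le\big(2^{aj}K\,(J(u)-J(u^*))\big)^{1/2}+C2^{-j}\|u-u^*\|\tag{13}$$

*with $a=3$. If $u$ is $C_1$-Lipschitz in $t$, one can take $a=\kappa$.*

**Proof.** If $u$ is $C_1$-Lipschitz in $t$, then $y$ and each of its $p$-derivatives are bounded in $W^{2,\infty}(0,T)$. By (10),

$$|y_I|\le m_I:=C2^{-5j/2}\nu^{-3b-6}.$$

Enlarging $C$, we have $|y_I|\le2^{5j/2}m_I$ for arbitrary $u$.

Freeze all coefficients in (12) except $c=\sigma_I\zeta_I$. Let $W(c)$, $|c|\le2\sigma_I$, be the optimal value of the extended problem. For a fixed control, $J$ is affine in $c$ with slope $y_I$. Hence $W$ is concave. By Proposition 1 optimal controls are $C_1$-Lipschitz, so $W$ is $m_I$-Lipschitz. Thus $-W''$ is a measure of mass at most $2m_I$. Put

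$$K_I=\frac{m_I}{\sigma_I}+\sup_{0<\mu\le\sigma_I}\frac{2W(c)-W(c+\mu)-W(c-\mu)}{\mu^2}.$$

The supremum is at most twice the Hardy–Littlewood maximal function of $-W''$. The weak type inequality gives $\mathbf P(K_I>\mu)\le Cm_I/(\sigma_I\mu)$. Therefore, for $0<\vartheta<1$,

$$\mathbf EK_I^\vartheta\le C(m_I/\sigma_I)^\vartheta\le C(j^22^{-j}\nu^{-2b-4})^\vartheta.$$

Define $K=1+C'\sum_I2^{-\kappa j}\nu^{2b+2}K_I$, with $C'$ large. Take $1/(1+\kappa)<\vartheta<1$. Subadditivity of the power $\vartheta$ gives

$$\mathbf EK^\vartheta\le1+C\sum_j2^j\big(j^22^{-(1+\kappa)j}\big)^\vartheta\sum_\nu\nu^{-2\vartheta}\le C.$$

In particular $\mathbf EK^{1/2}\le C$.

Let $E=J(u)-J(u^*)$. For $|\mu|\le\sigma_I$,

$$J(u)+\mu y_I\ge W(c+\mu)\ge2W(c)-W(c-\mu)-K_I\mu^2\ge J(u^*)+\mu y_I^*-K_I\mu^2.$$

If $u$ is $C_1$-Lipschitz, the choice $\mu=-\Delta y_I/(2K_I)$ is admissible and gives $(\Delta y_I)^2\le4K_IE$. For general $u$ the same holds with $2^{5j/2}K_I$ in place of $K_I$. By the Cauchy–Schwarz inequality,

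$$\|\Pi_j\Delta y\|_*^2\le C\sum_{j'\le j}\sum_{i,\nu}\nu^{2b+2}(\Delta y_{j'i\nu})^2\le2^{aj}KE.$$

Finally, $\|\Delta y-\Pi_j\Delta y\|_*\le C2^{-j}\|u-u^*\|$ by (11) and Lemma 1. Q.E.D.

### 4.2 Covering numbers of sets of environments

We measure the distance between environments by

$$\operatorname{dist}(\theta,\theta')=\sup_{p\in P,\ z\in\mathbf B}|V(\theta,p,z)-V(\theta',p,z)|.$$

**Lemma 5** *Let $\mathcal B$ be a set of environments with the same $\lambda$. Suppose that any two of them are generated by controls and initial states with $\|u-u'\|+\|x_0-x_0'\|_\infty\le R$. Then, for $0<\delta\le R$, the set $\mathcal B$ can be covered by at most $\exp(C(R/\delta)^{1/2+\kappa})$ sets of diameter at most $\delta$.*

**Proof.** Along the segment between $\theta,\theta'\in\mathcal B$ the function $V$ is Lipschitz. Where it is differentiable, its derivative equals that of $\varphi$ at a minimizer $v$, namely

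$$\int_0^Tw_1(t)\Delta y(t,p)\,dt+\int_D\Delta\eta(t,q)\,w_2(t,q)\,dq\,dt,\tag{14}$$

where $w_1=\xi f_y+L_y$ and $w_2=g(t,q,p,X(t))$. The segment lies in $\Theta$, so $v$ is $C_1$-Lipschitz. Hence $w_1$ is bounded in $H^1(0,T)$. Also, $w_2(\cdot,q)$ and each of its $q$-derivatives are bounded in $H^2(0,T)$.

Let $\Pi$ be the orthogonal projection on the functions $\psi_{j'i}e_\nu$ with $j'\le j$ and $\nu\le2^{\kappa j}$. We claim that replacing $\Delta y,\Delta\eta$ by $\Pi\Delta y,\Pi\Delta\eta$ changes (14) by at most $CR4^{-j}$.

In the first integral, truncation in time produces the term $\langle w_1-\Pi_jw_1,\Delta y-\Pi_j\Delta y\rangle$. It is $O(R4^{-j})$ by (11) and Lemma 1. Truncation in $\nu$ produces an error of the same order, by the rapid decay of the Legendre coefficients. In the second integral the error is at most

$$\|w_2-\Pi w_2\|_*\int_P\|\Delta\eta(\cdot,q)\|_2\,dq\le CR4^{-j}.$$

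This proves the claim.

There are $O(2^{(1+\kappa)j})$ retained coefficients of $y$ and $\eta$. On $\mathcal B$, each varies in an interval of length at most $CR2^{Cj}$. Their weights in (14) are at most $C2^{Cj}$. Divide each interval into $O(2^{C''j})$ equal parts, with $C''$ large. This divides $\mathcal B$ into at most $\exp(Cj2^{(1+\kappa)j})$ sets of diameter at most $CR4^{-j}$. It remains to take the least $j$ with $CR4^{-j}\le\delta$. Q.E.D.

We also need a uniform law of large numbers, which is a consequence of standard results on empirical processes.

**Lemma 6** *Let $(\mathcal W,\varrho)$ be a pseudometric space and let $H\ge1$. Suppose that for each $\delta\in(0,1]$ the space can be covered by $\exp(H\delta^{-3/4})$ sets of diameter at most $\delta$. Let $F_i:\mathcal W\to[0,c]$ be finitely many independent random functions such that*

$$|F_i(w)-F_i(w')|\le c\varrho(w,w'),\qquad \sup_w\sum_i\mathbf EF_i(w)\le A.$$

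*Then $Z=\sup_w|\sum_i(F_i(w)-\mathbf EF_i(w))|$ satisfies $\mathbf EZ\le C(\sqrt{cHA}+cH)$, with an absolute constant $C$.*

**Proof.** Put $Y=\sup_w\sum_iF_i(w)$, so that $Y\le A+Z$. We have $\sum_iF_i(w)^2\le cY$ and

$$\sum_i(F_i(w)-F_i(w'))^2\le2cY\min\{1,\varrho(w,w')\}.$$

Hence the set of vectors $(F_i(w))_i$ has Euclidean diameter at most $\sqrt{2cY}$. Its covering number at radius $\mu\sqrt{2cY}$ is at most $\exp(H\mu^{-3/2})$.

By symmetrization, $\mathbf EZ$ is at most twice the expected supremum of the sums with independent random signs [17, Lemma 2.3.1]. By Dudley's inequality, the conditional expectation of this supremum is bounded by the norm of one vector plus a constant times the integral of the square root of the logarithm of the covering number [17, Corollary 2.2.8]. Thus

$$\mathbf EZ\le C\,\mathbf E\sqrt{cY}\Big(1+\sqrt H\int_0^1\mu^{-3/4}d\mu\Big)\le C\sqrt{cH(A+\mathbf EZ)}.$$

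Solving for $\mathbf EZ$ gives the assertion. Q.E.D.

### 4.3 Proof of Theorem 1

First we check that the well-posed pairs form a Borel set. If data converge, the functionals converge uniformly on $\mathcal U$. If they all satisfy (5) with the same $\gamma$, their minimizers obey $\gamma\|u_i^*-u_j^*\|^2\le2\sup|J_i-J_j|$. The minimizers then converge, and (5) passes to the limit. So the set is a countable union of closed sets.

*Step 1. The perturbation.* Fix $(\bar x_0,\bar\lambda)$ and take $\lambda$ as in (12). Choose $\beta\in(\alpha,d)$ and put

$$\kappa=\min\{1/4,\ (d/\beta-1)/5\}.$$

Let $\chi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{i\in\mathbf Z^d}\chi(p-i)=1$. Let $\zeta'_{ji}$ be independent random vectors, independent of $\lambda$, with a common smooth density supported in the unit ball of $\mathbf R^n$. Define

$$x^k(p)=\bar x_0(p)+\sum_{j=1}^k2^{-\beta j}\sum_{i\in\{0,\dots,2^j\}^d}\chi(2^jp-i)\,\zeta'_{ji},\qquad \varepsilon_k=\sum_{j>k}2^{-\beta j}.$$

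The $j$-th term has $C^\alpha$ norm $O(2^{(\alpha-\beta)j})$. Thus $x^k$ converges in $C^\alpha$ to a limit $x^\infty$, and $\|x^\infty-x^k\|_\infty\le\varepsilon_k$. The law of $(x^\infty-\bar x_0,\lambda-\bar\lambda)$ has compact support and does not depend on $(\bar x_0,\bar\lambda)$. We must prove that $(x^\infty,\lambda)$ is almost surely well posed.

Only large $k$ are considered below, so that $\varepsilon_k\le1/3$. Let $\mathcal F_k$ be generated by $\lambda$ and the $\zeta'_{ji}$ with $j\le k$.

The vector $x^\infty(p)-x^k(p)$ contains an independent summand $2^{-\beta(k+1)}\chi\zeta'$ with $\chi\ge2^{-d}$. Hence it has a smooth density $\pi_{k,p}$, supported in $B(0,\varepsilon_k)$. The first and second derivatives of this density have $L^1$ norms at most $C/\varepsilon_k$ and $C/\varepsilon_k^2$, respectively. For $\theta\in\Theta$ and $|z|\le1$ put

$$b_k(\theta,z,p)=\operatorname{Lap}_z\int\Psi(\theta,p,x^k(p)+z+z')\,\pi_{k,p}(z')\,dz',\qquad a_k(\theta,z)=\int_Pb_k(\theta,z,p)\,dp.$$

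Since $\Psi$ is convex and Lipschitz,

$$0\le b_k\le\frac C{\varepsilon_k},\qquad |b_k(\theta,z,p)-b_k(\theta',z',p)|\le C\,\frac{\operatorname{dist}(\theta,\theta')+|z-z'|}{\varepsilon_k^2}.\tag{15}$$

The integral defining $b_k$ is the conditional expectation of $\Psi(\theta,p,x^\infty(p)+z)$ given $\mathcal F_k$. For fixed $(\theta,z,p)$ we therefore have $\mathbf E[b_{k+1}\mid\mathcal F_k]=b_k$.

Let $\mathcal B_k$ be the set of environments of all solutions of the extended problems with price $\lambda$ and continuous initial state $x_0$ satisfying $\|x_0-x^k\|_\infty\le\varepsilon_k$. This set is determined by $\mathcal F_k$, and $\mathcal B_{k+1}\subset\mathcal B_k$. Define

$$A_k=1+\sup_{\theta\in\mathcal B_k,\,|z|\le1}a_k(\theta,z),\qquad Z_k=\sup_{\theta\in\mathcal B_k,\,|z|\le1}|a_{k+1}(\theta,z)-a_k(\theta,z)|.$$

These are suprema of continuous functions over the sections of a closed subset of a product of Polish spaces. They are thus measurable for the completed $\sigma$-algebras. By construction,

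$$A_k\le C/\varepsilon_k,\qquad A_{k+1}\le A_k+Z_k.\tag{16}$$

For $\delta\ge\varepsilon_k$, the integral of $b_k(\theta,z,p)$ over $|z|\le3\delta$ is at least $(\operatorname{Lap}_z\Psi)(B(x^k(p),2\delta))$. Lemma 3 now gives

$$\int_PS_\delta(\theta,p,x^k(p))\,dp\le CA_k\delta^2\qquad(\theta\in\mathcal B_k,\ \ \varepsilon_k\le\delta\le1/3).\tag{17}$$

Our goal is to prove that $A_k$ stays bounded.

*Step 2. The size of $\mathcal B_k$.* Let $\mathcal E_k\in\mathcal F_k$ be the event $K(x^k,\lambda)\le\varepsilon_k^{-2\kappa}$. Since $x^k$ and $\lambda$ are independent, Lemma 4 gives $\mathbf P(\mathcal E_k^c)\le C\varepsilon_k^\kappa$. In this step we assume that $\mathcal E_k$ occurs.

Let $u$ solve the extended problem with data $(x^k,\lambda)$, and let $J$ and $\Gamma$ refer to this problem and this solution. Let $u'$ solve one of the problems defining $\mathcal B_k$, and put $R=\|u'-u\|$. Integrating Lemma 2 and using (17), we obtain

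$$\delta R\le C_2\big(\Gamma(u')+A_k\delta^2\big),\qquad\varepsilon_k\le\delta\le1/3.$$

Take $\delta=R/(2C_2A_k)$, with $C_2$ so large that $\delta\le1/3$. If $\delta<\varepsilon_k$, then $R\le CA_k\varepsilon_k$. Otherwise

$$R^2\le CA_k\Gamma(u').\tag{18}$$

Optimality of $u'$ for its own problem and Lemma 1(ii) give $J(u')-J(u)\le C\varepsilon_kR$. The control $u'$ is $C_1$-Lipschitz in $t$. We may thus apply (13) with $a=\kappa$ and with $2^{-j}$ between $\varepsilon_k^2/2$ and $\varepsilon_k^2$. Inserting the result in (8), and then in (18), yields

$$R^2\le CA_k\big(\varepsilon_kR+\varepsilon_k^{1/2-2\kappa}R^{3/2}+\varepsilon_k^2R^2\big).$$

By (16), the last term can be absorbed on the left once $k$ exceeds a deterministic bound. In both cases we obtain $R\le CA_k^2\varepsilon_k^{1-4\kappa}$. Since $U$ is bounded, Lemma 5 applies to $\mathcal B_k$ with

$$R_k=C\min\{1,\ A_k^2\varepsilon_k^{1-4\kappa}\}\ge\varepsilon_k.$$

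The two bounds in the minimum give

$$(R_k/\varepsilon_k)^{1/2+\kappa}\le CA_k\varepsilon_k^{-3\kappa}.\tag{19}$$

It is essential that the right-hand side is linear in $A_k$.

*Step 3. Passing to the next scale.* Condition on $\mathcal F_k$, and assume that $\mathcal E_k$ occurs. Equip $\mathcal W=\mathcal B_k\times B(0,1)$ with the pseudometric

$$\varrho=\big(\operatorname{dist}(\theta,\theta')+|z-z'|\big)/\varepsilon_k.$$

The ball contributes only a logarithmic term to the logarithm of the covering number. By Lemma 5 and (19), the covering hypothesis of Lemma 6 holds with $H=CA_k\varepsilon_k^{-3\kappa}$.

For each dyadic cube $Q\subset P$ of side $2^{-k-1}$ put $F_Q(\theta,z)=\int_Qb_{k+1}(\theta,z,p)\,dp$. This function depends only on the variables $\zeta'_{k+1,i}$ at the vertices of $Q$. Divide the cubes into $2^d$ classes according to the parities of their indices. Within a class, the $F_Q$ are independent.

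By (15), the $F_Q$ satisfy the bounds of Lemma 6 with

$$c=C2^{-kd}/\varepsilon_k\le C\varepsilon_k^{d/\beta-1}\le C\varepsilon_k^{5\kappa}.$$

This is where $\beta<d$ is used. The sum of all $F_Q$ is $a_{k+1}$, and its conditional expectation is $a_k\le A_k$. Applying Lemma 6 to each class gives

$$\mathbf E[Z_k\mid\mathcal F_k]\le CA_k\varepsilon_k^\kappa\quad\text{on }\mathcal E_k.$$

Hence $\sum_k\mathbf E[\mathbf 1_{\mathcal E_k}Z_k/A_k]<\infty$. By the Borel–Cantelli lemma, almost surely all but finitely many $\mathcal E_k$ occur. So $\sum_kZ_k/A_k<\infty$ almost surely. Since $A_{k+1}\le A_k(1+Z_k/A_k)$, we conclude that $A:=\sup_kA_k<\infty$ almost surely.

*Step 4. Conclusion.* Almost surely, both $A$ and $K=K(x^\infty,\lambda)$ are finite. Let $u^*$ solve the extended problem with data $(x^\infty,\lambda)$. Its environment $\theta^*$ belongs to every $\mathcal B_k$. Letting $k\to\infty$ in (17), we obtain

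$$\int_PS_\delta(\theta^*,p,x^\infty(p))\,dp\le CA\delta^2,\qquad0<\delta\le1/3.$$

Let $u\in\mathcal U^e$, $R=\|u-u^*\|$ and $E=J(u)-J(u^*)$. As in (18), Lemma 2 gives $\Gamma(u)\ge\gamma_0R^2$, with $\gamma_0>0$ independent of $u$. By (8) and (13),

$$\gamma_0R^2\le E+CR\,(8^jKE)^{1/2}+C2^{-j}R^2.$$

Fix $j$ with $C2^{-j}\le\gamma_0/2$. Young's inequality then gives $E\ge\gamma R^2$, with $\gamma>0$ independent of $u$.

In particular, the extended problem has a unique solution. Translating the variable $s$ modulo 1 preserves $J$, so $u^*$ is invariant under all such translations. Hence $u^*$ does not depend on $s$. It belongs to $\mathcal U$ and satisfies (5). Q.E.D.

## 5 Error analysis

We use the scheme of [19]. Let $h=T/N$, $\tau=1/M$ and $t_k=kh$. Divide $P$ into cubes $P_i$ of side $\tau$, and let $p_i$ be the lower vertex of $P_i$. For $u_{ki}\in U$ define

$$y_{ki}=\tau^d\sum_jg(t_k,p_i,p_j,x_{kj}),\qquad x_{k+1,i}=x_{ki}+hf(t_k,p_i,x_{ki},y_{ki},u_{ki}),\qquad x_{0i}=x_0(p_i),$$

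$$\tilde J(u)=\tau^d\sum_il(p_i,x_{Ni})+h\tau^d\sum_{k<N}\sum_i\big[L(t_k,p_i,x_{ki},y_{ki},u_{ki})+\lambda(t_k,p_i)y_{ki}\big].$$

Discrete variables are identified with functions that are constant on the boxes $[t_k,t_{k+1})\times P_i$. A discrete control $\hat u$ is *$\rho$-optimal* if $\tilde J(\hat u)\le\min\tilde J+\rho$.

**Theorem 2** *Let the standing assumptions hold. Let $\alpha>0$, and let $(x_0,\lambda)\in C^\alpha\times C^1$ be well posed, with solution $(x^*,y^*,u^*)$. There is a constant $C$ such that for all $N,M$ and $\rho\ge0$, every $\rho$-optimal control $\hat u$ and its discrete states $\hat x,\hat y$ satisfy*

$$\|\hat u-u^*\|+\int_P\sup_t|\hat x-x^*|\,dp+\|\hat y-y^*\|_\infty\le C\big(h+\tau^{\min\{\alpha,1\}}+\sqrt\rho\big).$$

*In particular, if $0<\alpha<d$, this holds for a prevalent set of data in $C^\alpha\times C^1$.*

**Proof.** Put $\varepsilon=h+\tau^{\min\{\alpha,1\}}$. The constants may now depend on $\gamma$ and on $\|x_0\|_{C^\alpha}$.

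Consider a control that is constant on each box. On each box, $x_0$ and $\lambda$ vary by $O(\varepsilon)$, and the remaining data are smooth. By the discrete Gronwall inequality, the discrete and continuous states differ uniformly by $O(\varepsilon)$. The same holds for the adjoints, because the discrete adjoint system is an Euler discretization of (6), (7) (see [19, Section 4.2]). Thus the derivatives of $\tilde J$ and $J$ differ uniformly by $O(\varepsilon)$. For any two discrete controls it follows that

$$|(\tilde J-J)(u)-(\tilde J-J)(u')|\le C\varepsilon\|u-u'\|.\tag{20}$$

Next we construct a discrete control $\bar u$ with

$$\|\bar u-u^*\|\le C\varepsilon,\qquad J(\bar u)-J(u^*)\le C\varepsilon^2.\tag{21}$$

No regularity of $u^*$ in $p$ is known, so we use rearrangements. Let $J_\tau$ be the functional on $\mathcal U$ obtained by replacing, in all data, each trait by the lower vertex of its cube. As in Lemma 1(ii), estimate (20) holds with $J_\tau$ in place of $\tilde J$, for all $u,u'\in\mathcal U$.

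For $a\in[0,\tau)^d$, obtain $u^a$ from $u^*$ by translating the trait by $a$, modulo $\tau$, within each cube. Then $J_\tau(u^a)=J_\tau(u^*)$, and (5) gives

$$\gamma\|u^a-u^*\|^2\le J(u^a)-J(u^*)\le C\varepsilon\|u^a-u^*\|.$$

Hence $\|u^a-u^*\|\le C\varepsilon$, and $\Gamma(u^a)\le C\varepsilon^2$ by (8). For $q\in P_i$ put

$$\Phi_i(q)=\int_{P_i}\big[\operatorname{gap}(u^*(\cdot,q))+\varepsilon\|u^*(\cdot,q)-u^*(\cdot,p)\|_2\big]dp,$$

where the gap is taken at $(\theta^*,p,x_0(p))$. Averaging over $a$ shows that $\sum_i\tau^{-d}\int_{P_i}\Phi_i(q)\,dq\le C\varepsilon^2$. We can therefore choose $q_i\in P_i$ such that $\sum_i\Phi_i(q_i)\le C\varepsilon^2$ and each $v_i=u^*(\cdot,q_i)$ is $C_1$-Lipschitz.

Let $\bar v_i$ be obtained by averaging $v_i$ over each time step, and put $\bar u(\cdot,p)=\bar v_i$ for $p\in P_i$. Then $|\bar v_i-v_i|\le Ch$. The derivative of $\varphi$ at $v_i$ is Lipschitz in $t$, and $\bar v_i-v_i$ has mean zero on each step. Consequently,

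$$\varphi(\theta^*,p,x_0(p),\bar v_i)\le\varphi(\theta^*,p,x_0(p),v_i)+Ch^2.$$

Thus $\Gamma(\bar u)\le C\varepsilon^2$ and $\|\bar u-u^*\|\le C\varepsilon$. Now (8) gives (21).

Finally, (5), (20) and (21) yield

$$\gamma\|\hat u-u^*\|^2\le J(\hat u)-J(\bar u)+C\varepsilon^2\le\rho+C\varepsilon\|\hat u-u^*\|+C\varepsilon^2.$$

This proves the estimate for the control. The estimates for the states follow from Lemma 1 and the first part of the proof. Q.E.D.

For $\alpha<1$, the term $\tau^\alpha$ in the state error cannot be replaced by $o(\tau^\alpha)$, even for almost all data. To see this, consider the initial states in $C^\alpha$ whose $L^1$ distance to the piecewise constant functions is $o(\tau^\alpha)$ along $\tau=2^{-k}$. They form a Borel linear subspace. This subspace does not contain $\sum_k2^{-\alpha k}\cos(2\pi2^kp^1)$ times a unit vector, where $p^1$ is the first coordinate of $p$. Indeed, that function has Fourier coefficient $\tau^\alpha/2$ at frequency $2^k$, where the piecewise constant functions have coefficient zero. The complement of a proper Borel subspace is prevalent, and the state error includes the error at $t=0$.

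## 6 Final discussions

Well-posedness also gives stability with respect to the data. By (5) and Lemma 1(ii), any optimal control for nearby data lies within $C(\|\Delta x_0\|_\infty+\|\Delta\lambda\|_\infty)$ of $u^*$ in the norm $\|\cdot\|$.

Theorem 2 concerns approximate *global* solutions of the discrete problem, and gives no method for finding them. The gap $\rho$ cannot be replaced by the residual in the discrete optimality conditions. For $h<1/4$, the example in Section 2 has $2^M$ strict local minimizers, all with zero residual.

Strong convexity in the control cannot simply be omitted from Theorem 1. Take $f=u$, $g=0$, $l=0$, $L=x^2$, $U=[-1,1]$ and $|x_0|<T$. The optimal control vanishes on a final time interval. Fast oscillations on this interval cost arbitrarily little, so (5) fails on an open set of data. Problems in which $g$ depends on the control are not treated here.

Theorem 1 does not cover $\alpha\ge d$. In particular, for a scalar trait it says nothing about almost every Lipschitz or smooth initial state. The condition $\alpha<d$ makes the contribution $c$ of a single cube in Step 3 tend to zero. For smoother data a few traits can dominate the curvature, and a different argument would be needed. We do not know whether the theorem remains true in that range.

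## References

[1] R.J. Aumann, M. Perles. A variational problem arising in economics. *J. Math. Anal. Appl.*, **11**:488–503, 1965.

[2] A. Bressan, K.T. Nguyen. Generic properties of first order mean field games. arXiv:2210.14643, 2022.

[3] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

[4] P. Cardaliaguet, P.E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. *NoDEA*, **30**:25, 2023.

[5] P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, P.E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373, 2023.

[6] R. Catellier, M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*, **126**:2323–2366, 2016.

[7] A. Cohen, I. Daubechies, P. Vial. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, **1**:54–81, 1993.

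[8] A.L. Dontchev, W.W. Hager, V.M. Veliov. Second-order Runge–Kutta approximations in control constrained optimal control. *SIAM J. Numer. Anal.*, **38**:202–226, 2000.

[9] D. Drusvyatskiy, A.S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, **139**:2519–2527, 2011.

[10] L. Galeati, M. Gubinelli. Noiseless regularisation by noise. *Rev. Mat. Iberoam.*, **38**:433–502, 2022.

[11] D. Geman, J. Horowitz. Occupation densities. *Ann. Probab.*, **8**:1–67, 1980.

[12] B.R. Hunt, T. Sauer, J.A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, **27**:217–238, 1992.

[13] N.A. Jork, N.P. Osmolovskii, V.M. Veliov. Strong metric (sub)regularity in optimal control. arXiv:2409.19452, 2024.

[14] S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

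[15] N.P. Osmolovskii, V.M. Veliov. Metric sub-regularity in optimal control of affine problems with free end state. *ESAIM: COCV*, **26**:47, 2020.

[16] J.E. Spingarn, R.T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, **4**:425–430, 1979.

[17] A.W. van der Vaart, J.A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[18] V.M. Veliov. Optimal control of heterogeneous systems: basic theory. *J. Math. Anal. Appl.*, **346**:227–242, 2008.

[19] V.M. Veliov. Numerical approximations in optimal control of a class of heterogeneous systems. Research Report 2015-01, ORCOS, Vienna University of Technology, 2015.
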